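# The Data Rate of Universal Distributed Filtering over DNAs: Finite HMMs with Locally Known Sensor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication a Distributed Network of Agents (DNA) needs in order to follow the centralized filter of an $L$-state Markov chain. The observation laws may vary in time and, as in likelihood consensus, each sensor knows only its own. We assume an exponential moment bound on the log-likelihoods, but no mixing. The expected $\ell_1$ error must be at most $\varepsilon$ at every sensor and at every time up to $T\le\infty$. Let $\gamma\ge0$ be a lower bound on the observability of the model, and let $T_*=\min\{T,\gamma^{-2}\}$ grow with the other parameters fixed. Exchanging rounded log-likelihoods costs $(\frac{L-1}{2}+o(1))\log_2T_*$ bits per link and measurement. Our main result is a converse for all interactive protocols: for $L\ge10$, in the worst case over models, each cut must carry
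$$\tfrac12\big(L-9-O(\varepsilon^{1/27}L)-o(1)\big)\log_2T_*$$
bits per measurement. For Gaussian sensors this holds with $L-9$ replaced by $\max\{(L-9)/3,\,L-6L^{2/3}\}$. For small $\varepsilon$ the minimax rate is therefore $\Theta(L\log T_*)$. On trees, likelihood exchange attains the optimal constant as $L\to\infty$ and $\varepsilon\to0$. We also show that the ADMM filter of Kalogerias and Petropulu needs only $O(\log T_*)$ iterations per measurement.

**Keywords.** Nonlinear Filtering, Hidden Markov Models, Likelihood Consensus, ADMM, Data Rate, Communication Complexity.

## 1 Introduction

A network without a fusion center pays for the accuracy of its estimates in messages. When the hidden quantity keeps changing, it pays after every measurement. A basic design question is the least rate at which every sensor can reproduce the centralized posterior.

For linear Gaussian models, information-theoretic limits of rate-constrained tracking are available [4]. For nonlinear models, most work analyzes particular algorithms. In likelihood consensus [2], the sensors add their log-likelihoods over the network and run a filter locally. No sensor needs the observation law of another, which matters when gains, positions and noise levels change and are known only locally. Diffusion strategies [3] communicate less and have error bounds under a contraction assumption on the chain.

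Kalogerias and Petropulu [1] analyzed likelihood consensus based on the Alternating Direction Method of Multipliers (ADMM) for Gaussian Hidden Markov Models (HMMs). Their guarantee is *universal*: it holds for every transition matrix. It uses a number of iterations per measurement of order $T\log T$, and they point out that it is only a sufficient condition. We determine what a universal guarantee must cost when observation laws are time-varying and locally known. Our contributions are the following.

1) With $T_*=\min\{T,\gamma^{-2}\}$, the algorithm of [1] is stable in the mean after $O(\log T_*)$ iterations per measurement (Theorem 1). For $\gamma>0$ this is independent of the horizon. A quantized likelihood exchange needs $(\frac{L-1}2+o(1))\log T_*$ bits per link (Theorem 2).

2) For $L\ge10$ and small $\varepsilon$, every protocol needs $\Omega(L\log T_*)$ bits per measurement across every cut, in the worst case over models (Theorem 4). Interaction, memory, shared randomness and variable-length codes are all allowed. On trees, the ratio of the two bounds tends to one as $L\to\infty$ and $\varepsilon\to0$, even for Gaussian sensors. This is our main result.

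The time-uniform robustness bounds of [5], [6] require mixing. Even-Dar, Kakade and Mansour [7] introduced the observability condition used here in order to treat inaccurate models without mixing. Under that condition, Golowich, Moitra and Rohatgi [8] proved that the prior is forgotten on the time scale $\gamma^{-2}$. Our upper bounds build on this principle, together with exterior products [19], telescoping [20] and randomized rounding [21].

Converses for distributed function computation [9], [10] bound the information needed to reach a given output accuracy. Here the posterior takes only $O(L\log(L/\varepsilon))$ bits to describe, and the cost comes from errors accumulating over time. The closest tools are the Gap-Hamming bound [11] and the variance direct sum of Sawettamalya and Yu [12], refined in [13]. Our Lemma 3 is a real-valued version of that direct sum and uses the conditioning of [14]. Precise inner products are studied in [15], [16].

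A filter adds a difficulty. If the per-step log-likelihood ratios between two hypotheses are not tiny, the posterior quickly becomes obvious. Hard inputs must therefore nearly satisfy a system of polynomial equations. We prove hardness near this algebraic set by an oscillatory integral estimate of Hörmander type [17], and realize it with Gaussian sensors by moment matching, a device familiar from mixture estimation [18].

Section 2 gives the model, Section 3 the upper bounds and Section 4 the converse. Sections 5 and 6 discuss the results and conclude. The lemmata are proved in the appendices.

*Notation:* $\log$ has base two, and $I$ is mutual information in bits. $C$ denotes absolute constants, which may change from line to line. For a nonnegative vector, $|\boldsymbol u|$ is the sum of its entries.

## 2 System Model & Preliminaries

### 2.1 System Model: Locally Known HMMs over DNAs

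There are $S\ge2$ sensors on a connected undirected graph. The chain $X_t$ has states $\{1,\dots,L\}$, $L\ge2$, initial law $\pi_0$ and arbitrary column stochastic transition matrices $\boldsymbol P_t$. At time $t\ge1$, sensor $k$ observes $\mathbf y_t^k$, which has a positive density $g_t^k(X_t,\cdot)$ with respect to a reference measure. Observations are independent given the chain. Put $g_t(x,\mathbf y)\triangleq\prod_kg_t^k(x,\mathbf y^k)$.

**Assumption (Boundedness).** Let $V_t(\mathbf y)\triangleq\max_x\sum_k|\ln g_t^k(x,\mathbf y^k)|$. For a constant $B\ge1$ and all $t,x$,
$$\mathbb E\{e^{V_t(\mathbf y_t)/B}\mid X_t=x\}\le2 .$$

The Gaussian models of [1], with $N$ measurements in total, satisfy $V_t=O(N+\|\mathbf y\|_2^2)$. Hence they satisfy the assumption with $B=O(N)$.

Following [7], a model is *$\gamma$-observable*, $\gamma\in[0,1]$, if for all $t$,
$$\int\Big|\sum_xc_x\,g_t(x,\mathbf y)\Big|\,d\mathbf y\ge\gamma\|\boldsymbol c\|_1\quad\text{whenever }\sum_xc_x=0 .$$
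Every model is $0$-observable. Given $L,B,\gamma$, let $\mathcal M$ be the class of all such models, and let $\mathcal G\subset\mathcal M$ contain those in which every $g_t^k(x,\cdot)$ is Gaussian. For a horizon $T\le\infty$, we assume throughout that
$$T_*\triangleq\min\{T,\gamma^{-2}\}<\infty .$$

### 2.2 Centralized Recursive Estimates

With $\boldsymbol\Lambda_t\triangleq\mathrm{diag}(g_t(\cdot,\mathbf y_t))$, the posterior of $X_t$ is
$$\pi_t=\boldsymbol E_t/|\boldsymbol E_t|,\qquad \boldsymbol E_t=\boldsymbol\Lambda_t\boldsymbol P_t\boldsymbol E_{t-1},\qquad \boldsymbol E_0=\pi_0 .$$

### 2.3 Protocols and Rates

The graph, $\pi_0$, the matrices $\boldsymbol P_t$ and $L,B,\gamma,T,\varepsilon$ are public. At time $t$, sensor $k$ learns $\mathbf y_t^k$ and its own law $g_t^k$. Neighbors then exchange bits in any number of rounds. Messages are measurable functions of everything the sender has seen, and of private or shared randomness. Finally, sensor $k$ outputs a probability vector $\widehat\pi_t^k$.

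Timing and silence carry no free information. That is, merging the sensors on each side of a cut gives a two-party protocol in the usual sense, in which the transcript determines who speaks next and when an exchange ends.

A protocol is *$\varepsilon$-stable* on a class if, for every model in the class,
$$\sup_{t\le T}\max_k\mathbb E\|\pi_t-\widehat\pi_t^k\|_1\le\varepsilon .$$
Its *rate* on a set of links is the least $R$ such that, for every model and every $t\le T$, these links carry at most $Rt$ bits in expectation during the first $t$ exchanges.

**Remark 1.** The criterion of [1] bounds the error at all times and sensors simultaneously, with high probability. If it holds with probability $1-\varepsilon$, ours holds with $3\varepsilon$. Our converse thus applies to both criteria. ∎

## 3 Distributed Estimation via Likelihood Exchange

For nonzero nonnegative vectors, put $[\boldsymbol u,\boldsymbol v]\triangleq\sum_{i,j}|u_iv_j-u_jv_i|$. The triangle inequality gives
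$$[\boldsymbol P_t\boldsymbol u,\boldsymbol P_t\boldsymbol v]\le[\boldsymbol u,\boldsymbol v],\qquad\Big\|\frac{\boldsymbol u}{|\boldsymbol u|}-\frac{\boldsymbol v}{|\boldsymbol v|}\Big\|_1\le\frac{[\boldsymbol u,\boldsymbol v]}{|\boldsymbol u||\boldsymbol v|}\le2 .\tag{1}$$
Call a function $H_t(\mathbf y_t)\ge0$ an *envelope* if $\mathbb E\{e^{H_t}\mid X_t=x\}\le2$ for all $x$.

**Lemma 1 (Contraction by Observations).** *For a $\gamma$-observable model, an envelope $H_t$ and $\lambda\in[0,1]$,*
$$\int e^{\lambda H_t}[\boldsymbol\Lambda_t\boldsymbol u,\boldsymbol\Lambda_t\boldsymbol v]^{1/2}\,d\mathbf y_t\le\Big(1-\frac{\gamma^2}{2L}+\lambda\Big)[\boldsymbol u,\boldsymbol v]^{1/2}.$$

*Proof.* See Appendix A. ∎

**Theorem 1 (Stability under Persistent Likelihood Errors).** *In a $\gamma$-observable model, let $\widetilde\pi_t$ be the filter run with likelihoods $g_t(x,\mathbf y_t)e^{h_t(x)}$. Suppose that $h_t$ is a function of $\mathbf y_1,\dots,\mathbf y_t$, and that $|h_t(x)|\le\delta H_t$ for envelopes $H_t$. Then, for every $t\ge1$,*
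$$\mathbb E\|\pi_t-\widetilde\pi_t\|_1\le16\,\delta\min\{t,L\gamma^{-2}\}.$$

*Proof.* We may assume that $\delta\min\{t,L\gamma^{-2}\}<1/8$. For $s\le t$, compare the filter that uses exact likelihoods through time $s$ with the one that uses them through time $s-1$. Both use perturbed likelihoods afterwards.

At time $s$, represent these filters by $\boldsymbol u_s=\pi_s$ and $\boldsymbol v_s=e^{h_s}\pi_s$. Propagate both by the perturbed linear recursion. With $b=\delta H_s$, the inequalities $e^{-b}\boldsymbol u_r\le\boldsymbol v_r\le e^b\boldsymbol u_r$ persist for all $r\ge s$. Hence $[\boldsymbol u_r,\boldsymbol v_r]\le2\sinh(b)|\boldsymbol u_r|^2$. By (1), the distance between the two filters at time $t$ is at most
$$e^b(2\sinh b)^{1/2}\,[\boldsymbol u_t,\boldsymbol v_t]^{1/2}/|\boldsymbol u_t| .$$

The conditional density of $\mathbf y_{s+1},\dots,\mathbf y_t$ given the earlier observations is
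$$|\boldsymbol E_t|/|\boldsymbol E_s|\le|\boldsymbol u_t|\exp\Big(\delta\sum_{r=s+1}^tH_r\Big).$$
The perturbation at time $r$ multiplies $[\cdot,\cdot]^{1/2}$ by at most $e^{\delta H_r}$. Integrating backwards in time, using (1) and Lemma 1 with $\lambda=2\delta$, bounds the conditional expected distance by
$$(e^{2b}-1)\big(1-\gamma^2/(2L)+2\delta\big)^{t-s}.$$
Convexity gives $\mathbb E(e^{2b}-1)\le2\delta$. Summing over $s$,
$$\mathbb E\|\pi_t-\widetilde\pi_t\|_1\le2\delta\sum_{j=0}^{t-1}\big(1-\gamma^2/(2L)+2\delta\big)^j .$$
The sum is at most $2t$ if $\delta<1/(8t)$, and at most $4L/\gamma^2$ if $\delta<\gamma^2/(8L)$. ∎

In [1], the ADMM averages the numbers $\theta_t^k(x)=-2S\ln g_t^k(x,\mathbf y_t^k)$. By [1, Theorem 1], once $n\ge2$ exceeds the ADMM penalty parameter, the error at each sensor after $n$ iterations is at most $n\rho^{n-1}\|\boldsymbol\theta_t(x)\|_2$, where $\rho<1$. Theorem 1 applies with $H_t=V_t/B$ and $\delta=SBn\rho^{n-1}$. With $\tau\triangleq1/\ln(1/\rho)$, that algorithm is therefore $\varepsilon$-stable as soon as
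$$n-\tau\ln n\ge1+\tau\ln(16\,SBL\,T_*/\varepsilon).\tag{2}$$

**Remark 2.** Logarithmic growth in $T$ also suffices for the criterion of [1]. Entrywise, $\widetilde\pi_t\ge\pi_t\exp(-2\delta\sum_{s\le T}H_s)$, and $\mathbb E\exp(\sum_{s\le T}H_s)\le2^T$. So, with probability at least $1-e^{-T}$, all errors are at most $8\delta T$. ∎

**Theorem 2 (An Achievable Rate).** *For $\varepsilon\in(0,1]$, there is an $\varepsilon$-stable protocol on $\mathcal M$ whose rate on each link is at most*
$$\frac{L-1}2\log T_*+CL\Big(\log\frac{SBL}\varepsilon+\log\log(4T_*)\Big).$$
*When $\gamma=0$, its error is also at most $\varepsilon$ at all times and sensors simultaneously, with probability at least $1-1/T$.*

*Proof.* Fix a rooted spanning tree. For a small absolute constant $c_0>0$, put
$$T_w=\min\{T,\lceil2L\gamma^{-2}\ln(6\sqrt L/\varepsilon)\rceil\},\qquad p=2\ln(eT_*),\qquad\delta=\frac{c_0\varepsilon}{\sqrt{ST_wp}} .$$
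Each sensor rounds its $L-1$ log-likelihood ratios against state $L$ to adjacent points of $\delta\mathbb Z$, independently and without bias. Subtree sums are passed to the root as integers.

For $t\le T_w$, the root filters from $\pi_0$. For $t>T_w$, it filters the last $T_w$ measurements from the uniform law. It rounds the result to a probability vector within $\varepsilon/3$ and broadcasts it, using $O(L\log(L/\varepsilon))$ bits per link.

Each integer $j$ sent upwards has $\mathbb E|j|\le2B/\delta+S$. There is a prefix code of length at most $\log(2+|j|)+2\log\log(2+|j|)+C$. Jensen's inequality gives the stated rate.

Let $\pi_t'$ be the root's estimate in the absence of all rounding. It equals $\pi_t$ for $t\le T_w$. Otherwise, start $\boldsymbol u$ from $\pi_{t-T_w}$ and $\boldsymbol v$ from the uniform law, so that $\boldsymbol u\le L\boldsymbol v$ throughout. The conditional density of the window is $|\boldsymbol u_t|$, and (1) gives
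$$|\boldsymbol u_t|\,\|\pi_t-\pi'_t\|_1\le\sqrt{2L}\,[\boldsymbol u_t,\boldsymbol v_t]^{1/2}.$$
By Lemma 1, $\mathbb E\|\pi_t-\pi_t'\|_1\le2\sqrt L(1-\gamma^2/(2L))^{T_w}\le\varepsilon/3$.

Now fix the observations, and let $\nu$ be the path posterior whose last marginal is $\pi_t'$. With rounded likelihoods, the root normalizes the vector $Z(x)=\mathbb E_\nu\{\mathbf 1_{X_t=x}e^D\}$, where $D$ is the total rounding error along the path. For each path, Hoeffding's lemma shows that $D$ is sub-Gaussian with parameter $\sigma=\delta\sqrt{ST_w}/2$. Taking norms over the rounding randomness,
$$\|e^D-1\|_{L^p}\le\|D\|_{L^{2p}}\|e^{|D|}\|_{L^{2p}}\le C\sigma\sqrt p\,e^{p\sigma^2}\le\varepsilon/(6e).$$
By Minkowski's inequality, $\|Z-\pi_t'\|_1$ obeys the same $L^p$ bound. Normalizing $Z$ at most doubles this error, which proves stability. The normalized error exceeds $\varepsilon/3$ with probability at most $e^{-p}\le T_*^{-2}$. For $\gamma=0$ there is no window error, and a union bound proves the last claim. ∎

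## 4 The Minimal Rate of Distributed Filtering

We first define a two-party problem and then embed it in a filter.

Fix $d\ge1$ and a finite set $\mathcal I$ of pairs of nonnegative integers that contains $(1,1)$. For $\boldsymbol a,\boldsymbol b\in[0,1]^d$ and $\iota=(j,k)\in\mathcal I$, put $M_\iota(\boldsymbol a,\boldsymbol b)\triangleq\sum_ia_i^jb_i^k$. Choose widths $\eta_\iota\in(0,1)$, and write
$$\eta\triangleq\eta_{(1,1)},\qquad\Gamma\triangleq\sum_{\iota\in\mathcal I}\log(1/\eta_\iota).$$
We work in the regime
$$\max_\iota\eta_\iota\to0,\qquad\eta/\eta_{(j,k)}\to0\quad\text{for }j,k\ge1,\ (j,k)\ne(1,1).\tag{3}$$

Let $\varphi(s)\propto(\sin(s/6)/s)^6$. This probability density is even and bounded, has a finite fourth moment, and has Fourier transform supported in $[-1,1]$. Draw $\boldsymbol a,\boldsymbol b$ uniformly and $s_\iota\sim\varphi$, all independently. Set
$$z_\iota\triangleq M_\iota(\boldsymbol a,\boldsymbol b)-\eta_\iota s_\iota,\qquad s\triangleq s_{(1,1)} .$$

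In the *residual problem* there are $T_0$ independent copies $(\boldsymbol a_t,\boldsymbol b_t,\boldsymbol z_t,s_t)$. Alice holds the $\boldsymbol a_t$, Bob holds the $\boldsymbol b_t$, and the $\boldsymbol z_t$ are public. An independent public variable $\mathcal W$ contains all protocol randomness, as well as i.i.d. weights $w_t$ with
$$\mathbb Ew_t^4\le10,\qquad\mathbb P(|w_t|\le r)\le2\sqrt r\quad(r>0).\tag{4}$$
Let $F\triangleq\sum_tw_ts_t$. A protocol with transcript $\Pi$, of length $|\Pi|$, has *accuracy* $\kappa$ if some function $\widehat F$ of $\Pi$ and the public variables satisfies $\mathbb E|F-\widehat F|\le\kappa\sqrt{T_0}$.

For one copy, call $G=(\boldsymbol z,G')$ *rectangular* if the conditional density of $G'$ given $(\boldsymbol a,\boldsymbol b,\boldsymbol z)$ is a function of $(\boldsymbol a,G)$ times a function of $(\boldsymbol b,G)$. For an estimate $\widehat s$ of $s$, put $\mathcal D(\widehat s)\triangleq\mathbb E\min\{2,2|s-\widehat s|\}$.

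**Lemma 2 (Information Needed for One Residual).** *Under (3), uniformly over rectangular $G$ and over functions $\widehat s$ of $(\boldsymbol a,G)$,*
$$I(\boldsymbol a,\boldsymbol b;G)\ge\big(1-\mathcal D(\widehat s)-o(1)\big)\,d\log(1/\eta)-2\Gamma .$$

*Proof.* See Appendix B. ∎

**Lemma 3 (Direct Sum; cf. [12], [13]).** *Given a protocol of accuracy $\kappa$, there are variables $G_t$, rectangular for copy $t$, and functions $\widehat s_t$ of $(\boldsymbol a_t,G_t)$, such that*
$$\frac1{T_0}\sum_t\mathcal D(\widehat s_t)\le C\kappa^{1/9},\qquad\sum_tI(\boldsymbol a_t,\boldsymbol b_t;G_t)\le\mathbb E|\Pi|+T_0\big(2\Gamma+O(1)\big).$$
*The $O(1)$ term depends only on $d$, $\mathcal I$ and $\kappa$.*

*Proof.* See Appendix C. ∎

**Theorem 3 (Communication Needed for the Residual Problem).** *For fixed $\kappa>0$, under (3), every protocol of accuracy $\kappa$ satisfies*
$$\mathbb E|\Pi|/T_0\ge\big(1-C\kappa^{1/9}-o(1)\big)\,d\log(1/\eta)-4\Gamma .$$

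*Proof.* Apply Lemma 2 to each $G_t$ of Lemma 3 and sum over $t$. ∎

The next lemma turns a residual into a weak likelihood ratio. Define
$$c(\mathcal M)\triangleq L-9,\qquad c(\mathcal G)\triangleq\max\{(L-9)/3,\ L-6L^{2/3}\}.$$

**Lemma 4 (Sensors that Encode a Residual).** *Fix $L\ge10$ and $\mathcal C\in\{\mathcal M,\mathcal G\}$. There are $d\le L$, a set $\mathcal I$, and a partition of the states into classes $0$ and $1$ carrying probability vectors $\omega_0,\omega_1$, with the following property.*

*For all small $\Delta>0$, there are widths $\eta_\iota$ and observation laws for two sensors, Gaussian if $\mathcal C=\mathcal G$. The first sensor's laws are determined by $(\boldsymbol a,\boldsymbol z)$ and the second's by $(\boldsymbol b,\boldsymbol z)$. With $g^{(i)}\triangleq\sum_x\omega_i(x)g(x,\cdot)$, the following hold as $\Delta\to0$.*

1. *The density $g^{(0)}$ does not depend on $(\boldsymbol a,\boldsymbol b,\boldsymbol z)$.*
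2. *There is a statistic $w(\mathbf y)$, satisfying (4) under $g^{(0)}$, such that*
$$\mathbb E\int\big(g^{(1)}/g^{(0)}-1-\Delta\,s\,w\big)^2g^{(0)}\,d\mathbf y=o(\Delta^2).$$
3. *The laws are $\Delta/(4L\log(1/\Delta))$-observable and satisfy Boundedness with $B=CL$.*
4. *Condition (3) holds, $\eta\ge\Delta$, and $d\log(1/\eta)-4\Gamma\ge(c(\mathcal C)-o(1))\log(1/\Delta)$.*

*Proof.* See Appendix D. ∎

**Theorem 4 (Converse for Universal Distributed Filtering).** *There is an absolute constant $C$ with the following property. Fix a network, a cut, $L\ge10$, $B\ge C(L+S)$, $\varepsilon\in(0,1]$ and $\mathcal C\in\{\mathcal M,\mathcal G\}$. As $T_*\to\infty$, every protocol of Section 2.3 that is $\varepsilon$-stable on $\mathcal C$ has rate*
$$R\ge\tfrac12\big(c(\mathcal C)-C\varepsilon^{1/27}L-o(1)\big)\log T_*$$
*across the cut. One time-invariant transition matrix suffices for this bound, and each sensor may be told all of its own observation laws in advance.*

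*Proof.* Put
$$\kappa=\varepsilon^{1/3},\qquad T_0=\lfloor T_*/\log^3T_*\rfloor,\qquad\Delta=\kappa/\sqrt{T_0}.$$
We may assume $\kappa\le1/2$, since otherwise the claim is vacuous for large $C$.

*The models.* Place the two sensors of Lemma 4 on opposite sides of the cut. The other sensors observe standard Gaussian noise. From any state of class $i$, the next state is drawn from $\omega_i$. Let $\pi_0=(1-\kappa)\omega_0+\kappa\omega_1$. At time $t\le T_0$, use the laws determined by $(\boldsymbol a_t,\boldsymbol b_t,\boldsymbol z_t)$. Afterwards use any fixed member of the same family.

Since $\gamma\le T_*^{-1/2}$, item 3 of Lemma 4 shows that all these models lie in $\mathcal C$ for large $T_*$. The error and rate guarantees therefore also hold on average over the parameters.

*The two-party protocol.* Condition on class $0$; all expectations below are conditional. By item 1, the observations up to time $T_0$ are now i.i.d. and independent of the parameters. Include them in $\mathcal W$, and put $w_t=w(\mathbf y_t)$. Alice and Bob can each simulate one side of the cut up to time $T_0$.

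Let $\pi$ be the centralized posterior probability of class $1$ at that time, and let $\widehat\pi$ be its estimate at Alice's sensor. Then
$$\mathbb E|\pi-\widehat\pi|\le2\varepsilon,\qquad\mathbb E|\Pi|\le RT_0/(1-\kappa).$$

*Linearizing the posterior.* We have $\pi=\kappa\ell/(1-\kappa+\kappa\ell)$, where
$$\ell=\prod_{t\le T_0}(1+\xi_t),\qquad\xi_t=g_t^{(1)}(\mathbf y_t)/g^{(0)}(\mathbf y_t)-1 .$$
The $\xi_t$ are i.i.d. and centered. By item 2, their variance $v$ is at most $C\kappa^2/T_0$ for large $T_*$. Products over distinct sets of times are orthogonal, so
$$\mathbb E(\ell-1)^2\le C\kappa^2,\qquad\mathbb E\Big(\ell-1-\sum_t\xi_t\Big)^2=(1+v)^{T_0}-1-T_0v\le C\kappa^4 .$$
The variables $\xi_t-\Delta s_tw_t$ are also i.i.d. and centered. Item 2 gives $\mathbb E(\sum_t\xi_t-\Delta F)^2=o(1)$. Finally,
$$\Big|\frac{\pi-\kappa}{\kappa(1-\kappa)}-(\ell-1)\Big|=\frac{\kappa(\ell-1)^2}{1-\kappa+\kappa\ell}\le(\ell-1)^2 .$$
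Thus $\widehat F\triangleq(\widehat\pi-\kappa)/(\kappa(1-\kappa)\Delta)$ satisfies
$$\Delta\,\mathbb E|F-\widehat F|\le4\varepsilon/\kappa+C\kappa^2+o(1),$$
and so $\mathbb E|F-\widehat F|\le C\kappa\sqrt{T_0}$ for large $T_*$.

*Conclusion.* Since $|\widehat F|\le2\sqrt{T_0}/\kappa^2$, Alice can announce the nearest integer with $O(\log T_0)$ further bits. This solves the residual problem with accuracy $C\kappa$. Theorem 3 and item 4 give
$$\frac R{1-\kappa}\ge\big(c(\mathcal C)-C\kappa^{1/9}L-o(1)\big)\log(1/\Delta).$$
As $\log(1/\Delta)=(\frac12-o(1))\log T_*$ and $\kappa=\varepsilon^{1/3}$, the theorem follows. ∎

## 5 Discussion

Let $R^*$ be the infimum, over $\varepsilon$-stable protocols on $\mathcal C$, of the largest link rate. In a tree, each link is a cut. Under the hypotheses of Theorem 4, we therefore have
$$\frac{c(\mathcal C)-C\varepsilon^{1/27}L}2\le\liminf_{T_*\to\infty}\frac{R^*}{\log T_*}\le\limsup_{T_*\to\infty}\frac{R^*}{\log T_*}\le\frac{L-1}2 .$$
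On a general graph, the lower bound is divided by the edge connectivity. Since $c(\mathcal C)\ge L/30$, the order is $L\log T_*$ on every fixed network once $\varepsilon$ is below an absolute constant.

This settles the role of the horizon in the present setting. Without observability, no finite rate gives a universal guarantee for all time. With $\gamma>0$ a finite rate does, and for small $\gamma$ it is of order $L\log(1/\gamma)$. Likewise, any consensus scheme with messages of bounded length needs $\Omega(\log T_*)$ iterations per measurement. This is the order that (2) attains in exact arithmetic.

The cost comes from a cancellation that neither sensor can check alone. In the hard models, the two classes produce almost the same joint measurement law. The remaining difference depends on fine digits of both local models, and it changes at every step.

The converse is a worst-case statement, and it uses both time variation and local knowledge. It makes no claim about networks whose observation laws are all public or can be exchanged once. The exact coefficient for a given $L$, and the cases $L<10$, remain open.

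## 6 Conclusion

For finite HMMs with time-varying, locally known observation laws, we have shown that universal distributed filtering on a fixed network costs $\Theta(L\log\min\{T,\gamma^{-2}\})$ bits per measurement, provided $L\ge10$ and $\varepsilon$ is small. Rounded likelihood exchange attains this order. On trees it also attains the leading constant as $L\to\infty$ and $\varepsilon\to0$, even among Gaussian models.

## Appendix A: Proof of Lemma 1

If $[\boldsymbol u,\boldsymbol v]=0$, both sides vanish. Otherwise put
$$W_{ij}=\frac{|u_iv_j-u_jv_i|}{[\boldsymbol u,\boldsymbol v]},\qquad\boldsymbol p=W\mathbf 1,\qquad Q=\boldsymbol p\boldsymbol p^T-W .$$
Then $\boldsymbol p$ is a probability vector and $Q\mathbf 1=0$.

We claim that $Q$ is positive semidefinite. Let $m_i=u_i+v_i$ and $r_i=u_i/m_i$, with $r_i=0$ if $m_i=0$. Then $W_{ij}$ is proportional to $m_im_j|r_i-r_j|$. Whenever $\sum_ic_i=0$,
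$$\sum_{i,j}c_ic_j|r_i-r_j|=-2\int\Big(\sum_ic_i\mathbf 1_{r_i\le r}\Big)^2dr\le0 .$$
Given $\boldsymbol f$, choose $c$ with $\sum_im_i(f_i-c)=0$. Then
$$0\ge(\boldsymbol f-c\mathbf 1)^TW(\boldsymbol f-c\mathbf 1)\ge\boldsymbol f^TW\boldsymbol f-(\boldsymbol p^T\boldsymbol f)^2,$$
which proves the claim.

A uniformly random sign vector $\boldsymbol\phi$ with $|\sum_i\phi_i|\le1$ has $\mathbb E\phi_i\phi_j\le-1/L$ for $i\ne j$. The matrix $W$ has zero diagonal and total mass one. Hence some sign vector satisfies $q\triangleq\boldsymbol\phi^TQ\boldsymbol\phi\ge1/L$. The vector $Q\boldsymbol\phi$ sums to zero, and $\|Q\boldsymbol\phi\|_1\ge q$.

Write $\boldsymbol g=g_t(\cdot,\mathbf y)$. Two applications of Cauchy–Schwarz, followed by observability, give
$$\int\frac{\boldsymbol g^TQ\boldsymbol g}{\boldsymbol p^T\boldsymbol g}\ge\frac1q\int\frac{(\boldsymbol g^TQ\boldsymbol\phi)^2}{\boldsymbol p^T\boldsymbol g}\ge\frac1q\Big(\int|\boldsymbol g^TQ\boldsymbol\phi|\Big)^2\ge\frac{\gamma^2}L .$$
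Now $[\boldsymbol\Lambda_t\boldsymbol u,\boldsymbol\Lambda_t\boldsymbol v]=[\boldsymbol u,\boldsymbol v]\,\boldsymbol g^TW\boldsymbol g$, and
$$\sqrt{\boldsymbol g^TW\boldsymbol g}\le\boldsymbol p^T\boldsymbol g-\frac{\boldsymbol g^TQ\boldsymbol g}{2\boldsymbol p^T\boldsymbol g}.$$
This proves the case $\lambda=0$. For general $\lambda$, the extra term is at most $\int(e^{\lambda H_t}-1)\boldsymbol p^T\boldsymbol g\le\lambda$, by convexity. ∎

## Appendix B: Proof of Lemma 2

The density of $\boldsymbol z$ given $(\boldsymbol a,\boldsymbol b)$ is
$$f_{\boldsymbol z}(\boldsymbol a,\boldsymbol b)=2^\Gamma\prod_\iota\varphi\big((M_\iota(\boldsymbol a,\boldsymbol b)-z_\iota)/\eta_\iota\big).$$
It is positive almost everywhere, and $s$ is a function of $(\boldsymbol a,\boldsymbol b,\boldsymbol z)$.

*Step 1: an operator bound.* Let $\mathcal K_{\boldsymbol z}$ be the operator on $L^2([0,1]^d)$ with kernel $f_{\boldsymbol z}e^{2\mathrm is}$. We show that eventually, for all $\boldsymbol z$,
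$$\|\mathcal K_{\boldsymbol z}\|\le2^\Gamma\big(12\eta\ln(1/\eta)\big)^{d/2}.\tag{5}$$
By Fourier inversion, $2^{-\Gamma}f_{\boldsymbol z}e^{2\mathrm is}$ is an integral of kernels $\prod_ie^{\mathrm i\psi(a_i,b_i)}$ against a complex measure of total variation at most one. Here
$$\psi(a,b)=\sum_{(j,k)\in\mathcal I}\xi_{jk}\,a^jb^k/\eta_{(j,k)},\qquad\xi_{11}\in[1,3],\qquad|\xi_{jk}|\le1\text{ otherwise}.$$
By (3), eventually $\partial_a\partial_b\psi\ge1/(2\eta)$ and $|\partial_a\partial_b^2\psi|\le1/(2\eta)$ on $[0,1]^2$.

For $\chi(b)=\psi(a,b)-\psi(a',b)$ and $\lambda=|a-a'|/(2\eta)$, it follows that $|\chi'|\ge\lambda$ and $|\chi''|\le\lambda$. Integration by parts gives $|\int_0^1e^{\mathrm i\chi}|\le3/\lambda$. If $U$ has kernel $e^{\mathrm i\psi}$, Schur's test applied to $UU^*$ yields
$$\|U\|^2\le2\int_0^1\min\{1,6\eta/r\}\,dr\le12\eta\ln(1/\eta).$$
Taking the $d$-th tensor power proves (5).

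*Step 2: factorization.* Normalize the two factors in the definition of rectangularity to probability densities $p_G(\boldsymbol a)$ and $q_G(\boldsymbol b)$. The joint law becomes
$$p_G(\boldsymbol a)\,q_G(\boldsymbol b)\,f_{\boldsymbol z}(\boldsymbol a,\boldsymbol b)\,d\boldsymbol a\,d\boldsymbol b\ \mathsf Q(dG'\mid\boldsymbol z)\,d\boldsymbol z .\tag{6}$$
Here $\mathsf Q$ is a probability kernel, being the average of the conditional law of $G'$ over uniform $(\boldsymbol a,\boldsymbol b)$.

Since $\int f_{\boldsymbol z}\,d\boldsymbol z=1$, (6) gives $\mathbb P(p_Gq_G\le r)\le r$. The negative part of $\log(p_Gq_G)$ therefore has mean less than $2$. Moreover,
$$I(\boldsymbol a,\boldsymbol b;G)\ge\mathbb E\log(p_Gq_G),\tag{7}$$
because the difference is the expected relative entropy of the conditional law of $(\boldsymbol a,\boldsymbol b)$ with respect to $p_G\otimes q_G$.

*Step 3: an accurate estimate forces large densities.* Put
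$$J=\lfloor d\log(1/\eta)-2\Gamma-(d+1)\log\log(1/\eta)\rfloor .$$
If $J<0$, the lemma follows from $I\ge0$. Otherwise consider the event
$$\mathcal A=\{\|\boldsymbol z\|_\infty\le2d,\ \lfloor\log p_G\rfloor+\lfloor\log q_G\rfloor\le J\}.$$
Fix $G$. Let $p_j$ be the restriction of $p_G$ to $\{\lfloor\log p_G\rfloor=j\}$, and define $q_k$ likewise. Then $\|p_j\|_2^2\le2^{j+1}\|p_j\|_1$, and similarly for $q_k$. Cauchy–Schwarz for each value of $j+k$ gives
$$\sum_{j+k\le J}\|p_j\|_2\|q_k\|_2\le\sum_{l\le J}2^{1+l/2}\le7\cdot2^{J/2}.$$
The factor $e^{-2\mathrm i\widehat s}$ depends only on $(\boldsymbol a,G)$, so it can be absorbed into $p_j$ without changing its norm. By (5) and (6),
$$\big|\mathbb E\,\mathbf 1_{\mathcal A}e^{2\mathrm i(s-\widehat s)}\big|\le7(4d)^{|\mathcal I|}\,2^{J/2+\Gamma}\big(12\eta\ln(1/\eta)\big)^{d/2}=o(1).$$
Since $\mathbb E|1-e^{2\mathrm i(s-\widehat s)}|\le\mathcal D(\widehat s)$, we get $\mathbb P(\mathcal A)\le\mathcal D(\widehat s)+o(1)$. Also $\mathbb P(\|\boldsymbol z\|_\infty>2d)=o(1)$, because $0\le M_\iota\le d$. Outside these two events, $\log(p_Gq_G)\ge J$. Hence (7) gives
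$$I(\boldsymbol a,\boldsymbol b;G)\ge J\big(1-\mathcal D(\widehat s)-o(1)\big)-2 .$$
The lemma follows, since $J\le d\log(1/\eta)$. ∎

## Appendix C: Proof of Lemma 3

In this appendix, $\boldsymbol a,\boldsymbol b,\boldsymbol z$ denote the full sequences. Let $\nu_t$ be fresh independent standard Gaussian variables. Define recursively
$$G_t=(\boldsymbol z,\mathcal W,\Pi,U_{<t},\boldsymbol a_{<t},\boldsymbol b_{>t}),\qquad\widehat s_t=\mathbb E\{s_t\mid G_t,\boldsymbol a_t\},\qquad U_t=w_t\widehat s_t+\kappa^{1/3}\nu_t .$$

*Factorization.* Given the public variables, the inputs producing a transcript form a rectangle. So, given $\mathcal W$, the joint density of $(\boldsymbol a,\boldsymbol b,\boldsymbol z,\Pi,U_{<t})$ is
$$f_{\boldsymbol z_t}(\boldsymbol a_t,\boldsymbol b_t)\Big[\chi_A(\boldsymbol a,\boldsymbol z,\Pi)\prod_{r>t}f_{\boldsymbol z_r}(\boldsymbol a_r,\boldsymbol b_r)\Big]\Big[\chi_B(\boldsymbol b,\boldsymbol z,\Pi)\prod_{r<t}f_{\boldsymbol z_r}(\boldsymbol a_r,\boldsymbol b_r)\,\mathsf n(U_r-w_r\widehat s_r)\Big].$$
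Here $\chi_A,\chi_B$ are indicators and $\mathsf n$ is the density of $\kappa^{1/3}\nu_r$.

For fixed $G_t$, the first bracket depends only on $\boldsymbol a_{\ge t}$ and the second only on $\boldsymbol b_{\le t}$. Integrating out $\boldsymbol a_{>t}$ and $\boldsymbol b_{<t}$ shows that $G_t$ is rectangular for copy $t$. The same formula shows that $\boldsymbol a_{>t}$ and $\boldsymbol b_{\le t}$ are independent given $(G_t,\boldsymbol a_t)$.

*Accuracy.* Let $\overline F=\mathbb E\{F\mid\Pi,\boldsymbol z,\mathcal W\}$. Then $\|F-\overline F\|_{L^1}\le2\kappa\sqrt{T_0}$. Also $\|F-\overline F\|_{L^4}\le2\|F\|_{L^4}\le C\sqrt{T_0}$. Hölder's inequality gives $\mathbb E(F-\overline F)^2\le C\kappa^{2/3}T_0$.

Put $\mathcal E_t=\sum_{r\ge t}w_rs_r+\sum_{r<t}U_r-\overline F$. Then
$$\mathcal E_t=Y_t+w_t(s_t-\widehat s_t),\qquad\mathcal E_{t+1}=Y_t+\kappa^{1/3}\nu_t,$$
where $Y_t$ is a function of $(G_t,\boldsymbol a_{\ge t})$. Given $(G_t,\boldsymbol a_t)$, the term $w_t(s_t-\widehat s_t)$ is a centered function of $\boldsymbol b_t$, and is therefore orthogonal to $Y_t$. Thus
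$$\mathbb E\mathcal E_t^2-\mathbb E\mathcal E_{t+1}^2=\mathbb E\,w_t^2(s_t-\widehat s_t)^2-\kappa^{2/3}.$$
Since $\mathcal E_1=F-\overline F$, summing gives $\sum_t\mathbb E\,w_t^2(s_t-\widehat s_t)^2\le C\kappa^{2/3}T_0$. Splitting on $|w_t|\le r$ and using (4),
$$\frac1{T_0}\sum_t\mathcal D(\widehat s_t)\le4\sqrt r+C\kappa^{1/3}/r .$$
Take $r=\kappa^{2/9}$.

*Information.* Let $\mathcal V=(\boldsymbol z,\Pi,U)$, and condition on $\mathcal W$ throughout. All the $\boldsymbol a_t$ and $\boldsymbol b_t$ are independent, so
$$\begin{aligned}I(\boldsymbol a_t,\boldsymbol b_t;G_t)&\le I(\boldsymbol a_t;\mathcal V\mid\boldsymbol a_{<t},\boldsymbol b_{>t})+I(\boldsymbol b_t;\mathcal V\mid\boldsymbol a_{\le t},\boldsymbol b_{>t})\\&\le I(\boldsymbol a_t;\mathcal V\mid\boldsymbol a_{<t},\boldsymbol b)+I(\boldsymbol b_t;\mathcal V\mid\boldsymbol a,\boldsymbol b_{>t}).\end{aligned}$$
The last line sums to $I(\boldsymbol a;\mathcal V\mid\boldsymbol b)+I(\boldsymbol b;\mathcal V\mid\boldsymbol a)$. Expand both terms by the chain rule, in the order $\boldsymbol z,\Pi,U$.

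- Each $\boldsymbol z_t$ has bounded second moment, hence differential entropy at most $O(1)$. Its entropy given the inputs is $-\Gamma+O(1)$. So $\boldsymbol z$ contributes at most $T_0(\Gamma+O(1))$ to each term.
- Given one party's input and the public variables, only the other party's bits carry entropy. So $\Pi$ contributes at most $\mathbb E|\Pi|$ to the two terms together.
- Since $\mathbb E(w_t\widehat s_t)^2\le C$, the sequence $U$ contributes at most $\frac{T_0}2\log(1+C\kappa^{-2/3})$ to each term.

Adding these bounds proves the lemma. ∎

## Appendix D: Proof of Lemma 4

*Common ingredients.* The two sensors observe scalars $u$ and $v$, and $w=uv$. Each state $x$ has parameters $(\alpha_x,\beta_x)$, bounded in terms of $L$, which determine the laws of $u$ and $v$ respectively. A *null state* has parameters $(0,0)$ and weight at least $1/2$ under $\omega_0$.

The first sensor also observes an auxiliary Gaussian vector with identity covariance, indexed by the non-null states. Its mean is zero at the null state and $\theta\boldsymbol e_x$ at any other state $x$, where $\theta=\Delta/\log(1/\Delta)$.

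If $\sum_xc_x=0$, some non-null $x$ has $|c_x|\ge\|\boldsymbol c\|_1/(2L)$. The sign of auxiliary coordinate $x$ has mean at least $\theta/2$ in state $x$, and mean zero in every other state. This proves the observability in item 3.

In the constructions below, Gaussian means tend to zero, variances tend to one, and binary probabilities lie in $[1/4,3/4]$. This gives Boundedness. Under $g^{(0)}$, either $|w|=1$, or $u$ and $v$ have densities at most $(2\pi)^{-1/2}$ and $\mathbb Ew^4\to9$. Since $|w|\le r$ forces $|u|\le\sqrt r$ or $|v|\le\sqrt r$, (4) holds.

Let $\mu$ be the observation law at the null state, and let $r^{(i)}$ be the density of class $i$ with respect to $\mu$. In each construction, $r^{(0)}\ge1/2$ and $\|w(r^{(0)}-1)\|_{L^2(\mu)}\to0$. For item 2, it therefore suffices to prove
$$\mathbb E\|r^{(1)}-r^{(0)}-\Delta sw\|_{L^2(\mu)}^2=o(\Delta^2).\tag{8}$$
The auxiliary vector changes each ratio by $O(\theta)=o(\Delta)$ in $L^2(\mu)$, so we may ignore it. All Taylor remainders below are in $L^2(\mu)$. They are valid because a Gaussian density ratio is a smooth $L^2$-valued function of its mean and variance near $(0,1)$.

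Let $\bar z_\iota$ be $z_\iota$ clipped to $[-2d,2d]$, and define $\bar s_\iota$ by $M_\iota-\bar z_\iota=\eta_\iota\bar s_\iota$. Then $|\bar s_\iota|\le|s_\iota|$, and $\mathbb E(\bar s_\iota-s_\iota)^2\to0$ by dominated convergence.

*Construction 1: coefficient $L-9$.* Take $d=L-5$ and $\mathcal I=\{(1,1)\}$, so that $\Gamma=\log(1/\eta)$. Class $0$ is the null state. Class $1$ is uniform on $d+4$ states, with parameters
$$(a_i,b_i)_{i\le d},\quad\Big(-\sum_ia_i,\,0\Big),\quad\Big(0,\,-\sum_ib_i\Big),\quad(\bar z/2,-1),\quad(-\bar z/2,1).$$
Over this class, $\sum\alpha_x=\sum\beta_x=0$ and $\sum\alpha_x\beta_x=\eta\bar s$.

Let $u,v\in\{-1,1\}$ have means $\sigma\alpha_x$ and $\sigma\beta_x$, where $\sigma=1/(2d)$. The density ratio at state $x$ is $(1+\sigma\alpha_xu)(1+\sigma\beta_xv)$. Hence
$$r^{(1)}-r^{(0)}=\sigma^2\eta\,\bar s\,w/(d+4).$$
The choice $\eta=(d+4)\Delta/\sigma^2$ gives (8), and item 4 with coefficient $d-4=L-9$.

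*Construction 2: Gaussian, coefficient $(L-9)/3$.* Keep the same states and parameters. Let
$$u\sim\mathcal N(\sigma\alpha_x,1-\sigma^2\alpha_x^2),\qquad v\sim\mathcal N(\sigma\beta_x,1-\sigma^2\beta_x^2),\qquad\sigma=\frac{\Delta^{1/3}}{\log(1/\Delta)}.$$
The second-order effects of the mean and the variance cancel, so the ratio for $u$ is $1+\sigma\alpha_xu+O(\sigma^3)$, and likewise for $v$. The previous calculation thus holds up to $O(\sigma^3)=o(\Delta)$. Now $\eta=(d+4)\Delta/\sigma^2=\Delta^{1/3+o(1)}$, which gives the stated coefficient.

This suffices for $10\le L<512$. Indeed, $L-6L^{2/3}$ is negative for $L<216$, and is at most $L/4\le(L-9)/3$ for $216\le L<512$.

*Construction 3: Gaussian, coefficient $L-6L^{2/3}$.* Let $L\ge512$, and put
$$m=\lfloor L^{1/3}\rfloor,\quad\mathcal I=\{(j,k):1\le j+k\le m\},\quad K=\frac{m(m+1)}2,\quad d=L-1-2K .$$
Let $\zeta_1,\dots,\zeta_K$ be the points with nonnegative integer coordinates of sum at most $m-1$. A polynomial of degree at most $m-1$ that vanishes on this triangular lattice is zero.

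Let $\Psi$ map a configuration of $K$ points of the plane to its empirical moments indexed by $\mathcal I$. The derivative of $\Psi$ at $\zeta$ is onto. Otherwise, some nonconstant polynomial of degree at most $m$ would have zero gradient at every $\zeta_l$, and hence everywhere.

So $\Psi$ has a smooth local right inverse. For a small constant $\varrho=\varrho(L)>0$, we obtain bounded configurations $\zeta(\bar{\boldsymbol z})$ with
$$\Psi_{jk}(\zeta(\bar{\boldsymbol z}))=\Psi_{jk}(\zeta)-\varrho^{j+k}\bar z_{(j,k)}/d .$$

Class $0$ consists of the null state, of weight $1/2$, and $K$ states with parameters $\zeta_l$, each of weight $1/(2K)$. Class $1$ consists of $d$ states with parameters $\varrho(a_i,b_i)$, each of weight $1/(2d)$, and $K$ states with parameters $\zeta_l(\bar{\boldsymbol z})$, each of weight $1/(2K)$.

Let $u,v$ have unit variances and means $\sigma\alpha_x,\sigma\beta_x$, where $\sigma=\Delta^{1/(m+1)}/\log(1/\Delta)$. Expanding in Hermite polynomials,
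$$r^{(1)}-r^{(0)}=\frac1{2d}\sum_{(j,k)\in\mathcal I}(\sigma\varrho)^{j+k}\,\eta_{(j,k)}\bar s_{(j,k)}\frac{\mathrm{He}_j(u)\,\mathrm{He}_k(v)}{j!\,k!}+O(\sigma^{m+1}).$$
Choose $\eta=2d\Delta/(\sigma\varrho)^2$. For the other pairs, choose $\eta_{(j,k)}=\eta/\sqrt\sigma$ if $j,k\ge1$, and $\eta_{(j,k)}=\Delta$ if $jk=0$. Then (3) holds. The $(1,1)$ term equals $\Delta\bar sw$, the other terms are $O(\Delta\sqrt\sigma)$ in root mean square, and the remainder is $o(\Delta)$. This proves (8).

Finally, all widths are at least $\Delta$, so $\Gamma\le\frac{m(m+3)}2\log(1/\Delta)$. Also $\log(1/\eta)=(1-\frac2{m+1}-o(1))\log(1/\Delta)$. The coefficient in item 4 is therefore at least
$$d\Big(1-\frac2{m+1}\Big)-2m(m+3)\ge L-\frac{2L}{m+1}-3m^2-7m-1\ge L-6L^{2/3},$$
where the last step uses $m\ge8$. In all three constructions, class $0$ does not involve $(\boldsymbol a,\boldsymbol b,\boldsymbol z)$, which is item 1. ∎
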